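# Necessity of the ECSW structure for the stable integration of hyper reduced structural mechanics models near mode crossings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Energy Conserving Sampling and Weighting (ECSW) keeps the reduced stiffness matrix symmetric, whereas collocation and empirical interpolation generally do not. This work asks whether any scheme other than ECSW can be stable. We consider undamped linearized models whose reduced internal force is a fixed linear function of the element stresses and reduced coordinates. Stability is required on an open set of element tangent matrices. Under explicit rank conditions, we prove that a scheme whose spectrum stays real near a single state with a multiple eigenvalue has ECSW form on all elements and in all modes, with real weights and a symmetric reduced mass matrix. For well connected meshes and reduced bases in general position, this rules out accurate node-based sampling near a mode crossing. Suppose that a full-rank node-based scheme omits even one degree of freedom, and that its error is below half the eigenvalue gap on a loop around the crossing. It then has states at which the central difference solution grows exponentially for every time step size.

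## 1. INTRODUCTION

Bach, Song, Erhart and Duddeck [1] showed that Galerkin projection cannot reduce the critical time step of the central difference method. They also examined hyper reduction. ECSW [2, 3] yields symmetric positive semi-definite matrices and therefore remains conditionally stable. Collocation, the Discrete Empirical Interpolation Method (DEIM) [4] and its oversampled variant GNAT lose symmetry, so no guarantee was obtained for them. The corresponding loss of Lagrangian structure is shown in [5].

A missing guarantee is not a proof of instability. A nonsymmetric matrix close to a symmetric one with simple eigenvalues still has a real spectrum. One may therefore hope that more sample points or better training will stabilize a node-based scheme. Oversampling does control the amplification of noise in DEIM [6], and a recent nodal variant of ECSW penalizes asymmetry during training [7].

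This work asks for the converse of the analysis in [1]: *which hyper reduction schemes remain stable when the tangent stiffness varies?* The answer depends on whether two reduced frequencies can meet. We treat undamped models whose element tangent matrices range over an open set. Under the rank conditions of section 2, we obtain the following results.

- A real spectrum near one multiple eigenvalue forces the entire scheme to have ECSW form (theorem 1).
- Any other scheme has complex eigenvalues near a mode crossing, provided that its error on a loop around the crossing is below half the eigenvalue gap (theorem 2).
- Suppose that the whole internal force is hyper reduced and that one sampled element couples at least two modes. Stability for all positive definite tangents is then equivalent to ECSW with non-negative weights and a positive definite mass matrix (theorem 3).
- On well connected meshes with a basis in general position, a full-rank node-based scheme can have ECSW form only if it samples every degree of freedom (theorem 4).

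Several ingredients are known. A nonsymmetric perturbation of a double eigenvalue typically produces a complex pair, see [8]. That analysis concerns the two colliding modes, whereas theorem 1 determines the scheme in all modes. The detection of a crossing by the sign change of an eigenvector is due to Longuet-Higgins [9].

The closest algebraic results make global assumptions. Strang [10] and Nishitani [11] symmetrize linear spaces of real-diagonalizable matrices when the matrices are $2\times2$ or the space has nearly maximal dimension. Al Ahmadieh and Vinzant [12] and Al Ahmadieh [13] obtain Hermitian structure when $\det(\operatorname{diag}(x)+A)$ is a real stable polynomial. We borrow their use of Rayleigh differences and of factorizations of adjugate entries, and our rank condition is modelled on that of Hartfiel and Loewy [14]. Theorem 1 needs real eigenvalues only on an arbitrarily small ball, with no assumption of diagonalizability. We are not aware of an earlier local result of this kind, or of an earlier necessity result for ECSW.

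**Notation.** The full model has $m$ degrees of freedom (DoFs) and the reduced model has $k\ge2$. The set of elements is $\Omega$. Multiplicities of eigenvalues are algebraic. A polynomial is *multi-affine* if it has degree at most one in each variable.

## 2. HYPER REDUCED EQUATIONS OF MOTION

### 2.1. Tangent states and schemes

The homogeneous linearized equations of motion are

$$M\ddot x+K(D)x=0,\qquad K(D)=\sum_{e\in\Omega}B_e^TD_eB_e .$$

The strain operator $B_e\in\mathbb R^{q_e\times m}$ has full row rank, and $D_e$ is the symmetric $q_e\times q_e$ tangent matrix of element $e$. We call $D=(D_e)$ a *state*. A neighbourhood of a state contains all small symmetric perturbations of the individual $D_e$.

Let $V\in\mathbb R^{m\times k}$ satisfy $V^TMV=I$, and put $E_e=B_eV$. The Galerkin stiffness matrix is $K_r(D)=\sum_eE_e^TD_eE_e$. **We assume throughout that $\operatorname{rank}E_e\ge\min(2,q_e)$ for every element.**

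**Definition.** *(Scheme)* A scheme consists of fixed real matrices $G_e\in\mathbb R^{k\times q_e}$ and $H_0\in\mathbb R^{k\times k}$. Its equations are

$$\ddot{\tilde x}+H(D)\tilde x=0,\qquad H(D)=H_0+\sum_{e\in\Omega}G_eD_eE_e . \tag{1}$$

Elements outside the reduced mesh have $G_e=0$. If the whole internal force is hyper reduced, then $H_0=0$. A nonzero $H_0$ covers the common practice of projecting a linear reference model exactly and sampling only the remainder.

The Galerkin model has $G_e=E_e^T$, and ECSW has $G_e=\xi_eE_e^T$. Unassembled DEIM [15] is also of the form (1). A scheme is *node-based* if $G_e=\Psi^TB_e^T$ for some $\Psi\in\mathbb R^{m\times k}$. Its sampled DoFs are the nonzero rows of $\Psi$, and it has *full rank* if $\operatorname{rank}\Psi=k$. With a sampling matrix $P$, a force basis $U$ and diagonal weights $W$, examples are as follows.

| Method | $\Psi^T$ |
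|---|---|
| Naïve or least-squares collocation | $(P^TMV)^\dagger P^T$ |
| Projected collocation | $(V^TPP^TMV)^{-1}V^TPP^T$ |
| DEIM and GNAT, as formulated in [1] | $V^TU(P^TU)^\dagger P^T$ |
| Weighted nodal sampling [7] | $V^TPWP^T$ |

### 2.2. Central difference method

An eigenvalue $\mu$ of $H(D)$ gives amplification factors $z$ with $z+z^{-1}=2-\Delta t^2\mu$. If $\mu\notin[0,\infty)$, one of them has $|z|>1$ for every $\Delta t>0$. The exact solution of (1) then also has an exponentially growing component.

We call such a state *unstable*. If $\mu$ is not real, we say that the state *flutters*. Both properties define open sets of states.

### 2.3. ECSW form and coupling

**Definition.** *(ECSW form)* A scheme has ECSW form if there are a symmetric invertible matrix $M_r$ and real numbers $\xi_e$ such that $M_rH_0$ is symmetric and

$$M_rG_e=\xi_eE_e^T\qquad\text{for all }e\in\Omega .$$

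In this case (1) reads $M_r\ddot{\tilde x}+\big(M_rH_0+\sum_e\xi_eE_e^TD_eE_e\big)\tilde x=0$.

Two unconnected substructures can be reduced by unrelated methods, so some connectivity assumption is needed. For $A\subseteq\Omega$, let $r(A)$ be the rank of the stacked matrices $E_e$, $e\in A$. Let $s(A)$ be the rank of the concatenated matrices $G_e$, $e\in A$.

**Definition.** *(Coupled scheme)* A scheme is coupled if every $A\subseteq\Omega$ satisfies

$$r(A)=k\quad\text{or}\quad s(\Omega\setminus A)=k\quad\text{or}\quad r(A)+s(\Omega\setminus A)\ge k+2. \tag{2}$$

In words, suppose that $n\ge1$ independent combinations of the reduced equations receive stresses only from $A$. Then the strains in $A$ must determine either all reduced coordinates or at least $n+2$ of them. Section 5.3 shows that this holds automatically for full-rank node-based schemes on well connected meshes with a basis in general position.

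## 3. AUXILIARY RESULTS FOR SUMS OF RANK-ONE MATRICES

The scheme is assumed to be coupled in sections 3 and 4.

### 3.1. Decomposition into springs

For each element, choose $q_e(q_e+1)/2$ vectors $n_h\in\mathbb R^{q_e}$. We require that the $n_hn_h^T$ form a basis of the symmetric matrices and that any $q_e$ of the vectors are independent. A generic choice has both properties. Writing $D_e=\sum_h\kappa_hn_hn_h^T$ gives

$$H(\kappa)=H_0+\sum_h\kappa_h\,g_hc_h^T,\qquad g_h=G_en_h,\quad c_h=E_e^Tn_h .$$

We call the indices $h$ *springs*. Those with $g_h=0$ or $c_h=0$ do not affect $H$ and are discarded. Let $\mathcal S$ be the set of the remaining springs. For $X\subseteq\mathcal S$, let $r(X)$ and $s(X)$ be the dimensions spanned by the $c_h$ and by the $g_h$, $h\in X$.

**Lemma 1.** *(Coupling of springs) Let $X\cup Y=\mathcal S$.*

*(a) We have $r(X)=k$, or $s(Y)=k$, or $r(X)+s(Y)\ge k+2$. In particular $r(\mathcal S)=s(\mathcal S)=k$.*

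*(b) Let $Z$ be a $k\times k$ matrix of rank $k-d$ over a field containing $\mathbb R$. Let $(c_h^TZg_l)_{h\in X,\,l\in Y}$ have rank $\rho$. If $d+\rho\le1$, then $r(X)=k$ or $s(Y)=k$.*

*Proof.* Add the discarded springs with $c_h=0$ to $X$ and those with $g_h=0$ to $Y$. This changes neither rank. Since $q_e(q_e+1)/2\ge2q_e-1$, every element has $q_e$ springs in $X$ or $q_e$ springs in $Y$. Let $A$ be the set of elements of the first kind. Then $r(X)\ge r(A)$ and $s(Y)\ge s(\Omega\setminus A)$, so (a) follows from (2).

Sylvester's rank inequality gives $\rho\ge r(X)+s(Y)-k-d$. Together with (a), this proves (b). □

### 3.2. Transfer functions

The polynomial $\chi(\lambda,\kappa)=\det(\lambda I-H(\kappa))$ is multi-affine in $\kappa$. Multi-affine polynomials are harmonic. A nonzero one therefore takes both signs in every neighbourhood of each of its zeros.

For no fixed $\lambda$ is $\chi(\lambda,\cdot)$ the zero polynomial. Indeed, by the matroid intersection theorem [16], the largest set of springs on which both the $c_h$ and the $g_h$ are independent has size $\min_X\big(r(X)+s(\mathcal S\setminus X)\big)$. This equals $k$ by lemma 1. By the Cauchy–Binet formula, the monomial belonging to such a set has a nonzero coefficient.

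Fix a real $\lambda$, and work over the field $\mathbb F=\mathbb R(\kappa)$ of rational functions. Define

$$R=(\lambda I-H)^{-1},\qquad N_{hl}=c_h^TRg_l,\qquad p_{hl}=\chi N_{hl}=-\det\begin{pmatrix}\lambda I-H&g_l\\c_h^T&0\end{pmatrix}.$$

The polynomial $p_{hl}$ is multi-affine and does not depend on $\kappa_h$ or $\kappa_l$. With $\partial_i=\partial/\partial\kappa_i$, we have $\partial_iR=Rg_ic_i^TR$, and hence

$$\partial_iN_{hl}=N_{hi}N_{il},\qquad \partial_h\chi=-\chi N_{hh}.$$

These relations give the classical identities

$$\partial_h\chi\,\partial_l\chi-\chi\,\partial_h\partial_l\chi=p_{hl}\,p_{lh},\qquad \frac{\partial_h\partial_l\chi}{\chi}=N_{hh}N_{ll}-N_{hl}N_{lh}. \tag{3}$$

**Lemma 2.** *(Irreducibility) Every $p_{hl}$ is nonzero, and it is either constant or irreducible.*

*Proof.* Fix $h$, and let $Y=\{j:N_{hj}=0\}$ and $X=(\mathcal S\setminus Y)\cup\{h\}$. Differentiating $N_{hj}=0$ gives $N_{hi}N_{ij}=0$. Hence $N_{ij}=0$ for all $i\in X$ and $j\in Y$. If $Y$ contains some $j$, lemma 1(b) with $Z=R$ gives $Rg_j=0$ or $c_h^TR=0$. Both are impossible, so $p_{hl}\ne0$ for all $l$.

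Now put $p=p_{hl}$. The leading block of the inverse of the bordered matrix above is

$$Z=R-\frac{Rg_lc_h^TR}{N_{hl}},$$

which has rank $k-1$. With $\tilde N_{ij}=c_i^TZg_j$, differentiation of the inverse and of the determinant gives

$$\partial_a\tilde N_{ij}=\tilde N_{ia}\tilde N_{aj},\qquad \partial_ip=-p\,\tilde N_{ii}.$$

Suppose that $p=ff'$ with nonconstant factors. Since $p$ is multi-affine, they involve disjoint sets of variables. Let $f$ involve $\kappa_i$, and let $f'$ involve $\kappa_j$. Then $\tilde N_{ii}=-\partial_if/f$ and $\tilde N_{jj}=-\partial_jf'/f'$ are nonzero, and $\tilde N_{ij}\tilde N_{ji}=\partial_j\tilde N_{ii}=0$. Say that $\tilde N_{ij}=0$.

Let $X=\{a:\tilde N_{ia}\ne0\}$, and let $Y$ be its complement. Then $i\in X$ and $j\in Y$. As before, $\tilde N$ vanishes on $X\times Y$. Lemma 1(b) with $d=1$ gives $Zg_j=0$ or $c_i^TZ=0$. This contradicts $\tilde N_{ii}\tilde N_{jj}\neq0$. □

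## 4. STABILITY ANALYSIS NEAR A MULTIPLE EIGENVALUE

### 4.1. Motivation

In a symmetric system, the response of spring 1 to a load on spring 2 equals the response of spring 2 to a load on spring 1. We first show that the absence of flutter near a multiple eigenvalue forces this reciprocity, up to a constant factor, for one pair of springs. We then differentiate with respect to the other stiffnesses to extend it to all pairs.

In sections 4.2 and 4.3, $\mathcal U$ is an open set of states without flutter. The number $\lambda_0$ is a multiple eigenvalue at some point of $\mathcal U$.

### 4.2. Reciprocity for one pair of springs

**Lemma 3.** *(Reduction to a double eigenvalue) There are $\kappa^0\in\mathcal U$ and two springs, labelled 1 and 2, such that at $(\lambda_0,\kappa^0)$*

$$\chi=\partial_\lambda\chi=\partial_1\chi=\partial_2\chi=0,\qquad \partial_\lambda^2\chi\ne0,\quad\partial_1\partial_2\chi\ne0,\quad\partial_\lambda\partial_1\chi\ne0 .$$

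*Proof.* We begin with a standard property of families of real-rooted polynomials:

(∗) If $\lambda_0$ has multiplicity $\nu\ge2$ at $\kappa\in\mathcal U$, then every $\partial_h\chi(\cdot,\kappa)$ vanishes at $\lambda_0$ to order at least $\nu-1$.

Suppose that the order were $j\le\nu-2$. Changing $\kappa_h$ by $t$ gives the polynomial $\chi+t\,\partial_h\chi$. It has $\nu-j\ge2$ roots with $(\lambda-\lambda_0)^{\nu-j}=t(a+o(1))$, where $a\ne0$ is real. For a suitable sign of small $t$, some of these roots are not real. This proves (∗).

Put $f=\chi(\lambda_0,\cdot)$ and $u=\partial_\lambda\chi(\lambda_0,\cdot)$. Among the points of $\mathcal U$ with $f=u=0$, choose $\kappa^0$ so that the order of vanishing $d$ of $f$ is minimal. This order is finite because $f\neq0$, and $d\ge2$ by (∗).

Let $t=\kappa-\kappa^0$. After relabelling, $f$ contains a monomial $\gamma t_1\cdots t_d$ with $\gamma\ne0$. On the subspace $t_{d+1}=t_{d+2}=\dots=0$, the polynomial $f$ equals this monomial.

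Let $L$ be the part of that subspace where $t_2=0$. Then $f$ vanishes on $L$. At every point of $L$ other than $\kappa^0$, its order is at most $d-1$. By minimality, $\kappa^0$ is an isolated zero of the multi-affine function $u|_L$. Such a function takes both signs near its zero, and a punctured ball of dimension at least two is connected. Hence $\dim L=d-1=1$.

It follows that $\partial_1\partial_2\chi=\gamma\ne0$. Since $u|_L=t_1\,\partial_\lambda\partial_1\chi$ has an isolated zero, $\partial_\lambda\partial_1\chi\ne0$. By (∗), the multiplicity at $\kappa^0$ is exactly two. □

**Lemma 4.** *(Reciprocity) For every real $\lambda$ close to $\lambda_0$ there is a real $\theta\ne0$ such that, in $\mathbb F$,*

$$N_{21}=\theta N_{12},\qquad N_{11}N_{22}-N_{12}N_{21}\ne0 .$$

*Proof.* The second statement follows from (3) and lemma 3. For the first, we begin by showing that $p_{12}p_{21}$ does not change sign near $(\lambda_0,\kappa^0)$.

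Let $\lambda,\kappa_3,\kappa_4,\dots$ be close to their values at this point. The equation $\partial_1\chi=0$ does not involve $\kappa_1$, and it is affine in $\kappa_2$ with nonzero slope. Solve it for $\kappa_2$. Then solve $\partial_\lambda\chi=0$ for $\kappa_1$, which is possible because $\partial_\lambda\partial_1\chi\ne0$. The resulting state is close to $\kappa^0$, so its characteristic polynomial has only real roots. Laguerre's inequality gives

$$\chi\,\partial_\lambda^2\chi\le(\partial_\lambda\chi)^2=0 .$$

At the same state, (3) gives $p_{12}p_{21}=-\chi\,\partial_1\partial_2\chi$. Thus $p_{12}p_{21}$ is zero or has the fixed sign of $\partial_\lambda^2\chi\;\partial_1\partial_2\chi$. The product $p_{12}p_{21}$ does not depend on $\kappa_1$ or $\kappa_2$. The sign condition therefore holds for all $\lambda$ near $\lambda_0$ and all $\kappa$ in a box around $\kappa^0$.

By (3), the product vanishes at $(\lambda_0,\kappa^0)$. Say that $p_{12}$ vanishes there; the other case is symmetric. By lemma 2, $p_{12}$ takes both signs in the box for $\lambda=\lambda_0$. The same then holds for every nearby $\lambda$. Fix such a $\lambda$.

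Join two generic points of opposite sign by changing one coordinate at a time. This yields a segment in the box, parallel to some $\kappa_h$-axis, on which $p_{12}$ changes sign. Write

$$p_{12}=\alpha\kappa_h+\beta,\qquad p_{21}=\alpha'\kappa_h+\beta',$$

with coefficients independent of $\kappa_h$. Near the segment, $\alpha\ne0$, and $p_{12}$ changes sign across the graph $\kappa_h=-\beta/\alpha$. The product does not change sign, so $p_{21}$ vanishes on this graph. Hence $\alpha\beta'=\alpha'\beta$ on an open set, and so identically. This means that $\alpha p_{21}=\alpha'p_{12}$.

The irreducible polynomial $p_{12}$ involves $\kappa_h$ and so does not divide $\alpha$. It therefore divides $p_{21}$. By lemma 2, the quotient is a nonzero constant. □

### 4.3. Extension to all springs

**Lemma 5.** *(Propagation) For every real $\lambda$ close to $\lambda_0$ there are an invertible real matrix $M_\lambda$ and real numbers $\eta_h\neq0$ with the following properties. We have $M_\lambda g_h=\eta_hc_h$ for all $h\in\mathcal S$, and $M_\lambda(\lambda I-H(\kappa))$ is symmetric for all $\kappa$.*

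*Proof.* Let $\hat C=[c_1,c_2]^T$ and $\hat G=[g_1,\theta g_2]$. By lemma 4, the $2\times2$ matrix $\hat CR\hat G$ is symmetric and invertible over $\mathbb F$. Put

$$a_h=\hat CRg_h,\qquad b_h^T=c_h^TR\hat G .$$

These vectors in $\mathbb F^2$ are nonzero by lemma 2. They satisfy $\partial_la_h=N_{lh}a_l$ and $\partial_lb_h=N_{hl}b_l$.

The derivative $\partial_h(\hat CR\hat G)=a_hb_h^T$ is symmetric. Hence $a_h=\eta_hb_h$ for some nonzero $\eta_h\in\mathbb F$. The second derivative

$$\partial_l(a_hb_h^T)=\eta_lN_{lh}\,b_lb_h^T+\eta_hN_{hl}\,b_hb_l^T$$

is symmetric as well. If $b_h$ and $b_l$ are independent, it follows that

$$N_{hl}/\eta_l=N_{lh}/\eta_h . \tag{4}$$

We show next that (4) also holds for parallel vectors. Fix $h$, let $X=\{i:b_i\in\mathbb Fb_h\}$, and let $Y$ be its complement. Choose $w\in\mathbb F^2$, $w\ne0$, with $b_h^Tw=0$. The nonzero vector $R\hat Gw$ is annihilated by every $c_i^T$ with $i\in X$, so $r(X)<k$. Similarly $w^T\hat CR\neq0$ annihilates every $g_i$ with $i\in X$, so $s(X)<k$.

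For $i\in X$, write $b_i=t_ib_h$. Differentiation with respect to $\kappa_j$, $j\in Y$, gives

$$N_{ij}b_j=(\partial_jt_i)b_h+t_iN_{hj}b_j .$$

Thus $N_{ij}=t_iN_{hj}$, and $N$ has rank at most one on $X\times Y$. Lemma 1(b) gives $s(Y)=k$. Since $(c_i-t_ic_h)^TRg_j=0$ for all $j\in Y$, we obtain $c_i=t_ic_h$.

Apply the same argument to $a_i=t_i'a_h$, where $t_i'=t_i\eta_i/\eta_h$. It gives $N_{ji}=t_i'N_{jh}$, then $r(Y)=k$, and then $g_i=t_i'g_h$. Both sides of (4) for the pair $(h,i)$ therefore equal $t_iN_{hh}/\eta_h$. So (4) holds for all pairs.

Now evaluate at a real point $\kappa^*$ where $R$ and all $\eta_h$ are defined and all $\eta_h$ are nonzero. With $x_h=Rg_h/\eta_h$, equation (4) reads $c_h^Tx_l=c_l^Tx_h$. The $c_h$ span $\mathbb R^k$, so every linear relation among the $c_l$ also holds among the $x_l$. Hence $x_l=Tc_l$ for a matrix $T$, and $T$ is symmetric. It is invertible because the $g_l$ span $\mathbb R^k$.

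Set $M_\lambda=T^{-1}R(\kappa^*)$. Then $M_\lambda g_h=\eta_hc_h$, and

$$M_\lambda(\lambda I-H(\kappa))=T^{-1}-\sum_h(\kappa_h-\kappa_h^*)\,\eta_h\,c_hc_h^T$$

is symmetric. □

### 4.4. Rigidity theorem

**Theorem 1.** *(One crossing without flutter forces ECSW) Consider a coupled scheme. Suppose that $H(D^0)$ has a multiple eigenvalue, and that $H(D)$ has only real eigenvalues for all $D$ in some neighbourhood of $D^0$. Then the scheme has ECSW form.*

*Proof.* Apply lemma 5 for two values $\lambda\ne\lambda'$. Every $c_h$ is an eigenvector of $M_{\lambda'}M_\lambda^{-1}$.

Suppose that the corresponding eigenvalues are not all equal. Let $X$ be the set of springs belonging to one of them, and let $Y$ be the rest. Then $r(X)+r(Y)=k$ with both terms positive, and $s(Y)=r(Y)$. This contradicts lemma 1(a).

So $M_{\lambda'}$ is a multiple of $M_r:=M_\lambda$. Both $M_r(\lambda I-H)$ and $M_r(\lambda'I-H)$ are then symmetric. Hence $M_r$ is symmetric, and so is $M_rH(D)$ for every $D$.

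In particular, $M_rH_0$ is symmetric, and $M_rG_e\Theta E_e$ is symmetric for every symmetric $\Theta$. Taking $\Theta=nn^T$ shows that $M_rG_en=\varphi(n)E_e^Tn$ for a scalar $\varphi(n)$ whenever $E_e^Tn\ne0$. If $q_e=1$, this is the assertion.

Otherwise $\operatorname{rank}E_e\ge2$. Fix $n'$ with $E_e^Tn'\ne0$. Taking $\Theta=nn'^T+n'n^T$ shows that $\varphi(n)=\varphi(n')$ whenever $E_e^Tn$ and $E_e^Tn'$ are independent. Such $n$ are dense, so $M_rG_e=\varphi(n')E_e^T$. □

## 5. STABILITY OF HYPER REDUCED MODELS

### 5.1. Schemes that are accurate around a mode crossing

Theorem 1 refers to a multiple eigenvalue of the hyper reduced model. We now replace this by a condition on the Galerkin model and a bound on the error.

**Definition.** *(Reversing disc)* Let $D(w)$, $w\in\mathbb R^2$, $|w|\le1$, be a continuous family of states. Suppose that along $|w|=1$ the matrix $H$ has a continuously varying simple real eigenvalue. The disc is reversing for $H$ if the corresponding unit eigenvector, continued once around the circle, returns with the opposite sign. The same definition applies to $K_r$.

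**Theorem 2.** *(Flutter of accurate schemes) Consider a coupled scheme that does not have ECSW form.*

*(a) Every disc that is reversing for $H$ contains a limit of fluttering states.*

*(b) Let a disc be reversing for $K_r$, and let $\gamma(w)$ be the distance from the eigenvalue concerned to the other eigenvalues of $K_r(D(w))$. If*

$$\|H(D(w))-K_r(D(w))\|_2<\tfrac12\gamma(w)\qquad\text{for }|w|=1, \tag{5}$$

*then the disc contains a limit of fluttering states.*

*Proof.* (a) Otherwise every state of the disc has a neighbourhood without flutter. By theorem 1, all eigenvalues are then real and simple on the whole disc. Ordering them gives $k$ continuous families of eigenlines over the disc. The disc is simply connected, so each family has a continuous unit eigenvector. This contradicts the sign reversal.

(b) Let $H_t=K_r+t(H-K_r)$ for $0\le t\le1$ and $|w|=1$. Since $K_r$ is symmetric, (5) shows that $H_t$ has no eigenvalue on the circle of radius $\gamma/2$ around the Galerkin eigenvalue. It therefore has exactly one eigenvalue inside this circle, which is simple and real. Its eigenline is continuous in $(t,w)$. The sign reversal thus passes from $K_r$ to $H$, and (a) applies. □

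Reversing discs occur wherever Galerkin frequencies meet, provided that the strain fields overlap. We say that the basis has *overlapping strains* if for all nonzero $x,x'\in\mathbb R^k$ some element has both $E_ex\ne0$ and $E_ex'\ne0$. This is the complement property of phase retrieval [17].

**Proposition 1.** *(Existence of reversing discs) Let the basis have overlapping strains.*

*(a) If $K_r(D^0)$ has a multiple eigenvalue, every neighbourhood of $D^0$ contains a flat disc that is reversing for $K_r$.*

*(b) Let all $D^0_e$ be positive definite. Let $\mu<\mu'$ be consecutive eigenvalues of $K_r(D^0)$, and put $\delta=\log(\mu'/\mu)$. Define*

$$\omega=\min\sum_e\|(D_e^0)^{1/2}E_ex\|\,\|(D_e^0)^{1/2}E_ex'\|>0,$$

*where the minimum is over $x^TK_r(D^0)x=x'^TK_r(D^0)x'=1$. If $\delta<\omega$, then $K_r$ has a multiple eigenvalue at a state with $(1-\delta/\omega)D_e^0\preceq D_e\preceq D_e^0$ for all $e$.*

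*Proof.* (a) Choose a spring whose $c_h$ is not orthogonal to the eigenspace. A small change of its stiffness lowers the multiplicity by exactly one. We may therefore assume that the multiplicity is two, with orthonormal eigenvectors $z_1,z_2$.

Consider the traceless parts of the matrices $(z_i^TK_r(\Delta)z_j)_{i,j}$, where $\Delta$ ranges over all states. Suppose that they do not fill the plane of traceless symmetric matrices. After a rotation of $z_1,z_2$, we then have $z_1^TK_r(\Delta)z_2=0$ for all $\Delta$. This forces $E_ez_1=0$ or $E_ez_2=0$ on every element, which is excluded.

Choose $\Delta_1$ and $\Delta_2$ with traceless parts $\begin{pmatrix}1&0\\0&-1\end{pmatrix}$ and $\begin{pmatrix}0&1\\1&0\end{pmatrix}$. On the circle $D^0+\varepsilon(\Delta_1\cos\phi+\Delta_2\sin\phi)$, the double eigenvalue splits to first order in $\varepsilon$. As $\varepsilon\to0$, the upper eigenline tends uniformly to the span of $z_1\cos(\phi/2)+z_2\sin(\phi/2)$. The disc is therefore reversing for small $\varepsilon$.

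(b) Let $\mathcal B_t=\{D:e^{-t}D^0\preceq D\preceq e^tD^0\}$, and define $T$ by $e^{-2T}=1-\delta/\omega$. Suppose that all eigenvalues are simple on $\mathcal B_T$. Let $F(t)$ be the minimum of $\log(\mu'/\mu)$ on $\mathcal B_t$. This function is continuous and positive.

At a minimizer $D$, take eigenvectors $x,x'$ of unit energy. Put $v_e=D_e^{1/2}E_ex$ and $v_e'=D_e^{1/2}E_ex'$. For symmetric $\Theta_e$ with $\|\Theta_e\|_2\le1$, the state $D_e^{1/2}\exp(\tau\Theta_e)D_e^{1/2}$ lies in $\mathcal B_{t+\tau}$. The derivative of $\log(\mu'/\mu)$ at $\tau=0$ is $\sum_e\operatorname{tr}\Theta_e(v_e'v_e'^T-v_ev_e^T)$. Its minimum over the $\Theta_e$ is

$$-\sum_e\|v_e'+v_e\|\,\|v_e'-v_e\|\le-2\omega e^{-2t},$$

because $(x'\pm x)/\sqrt2$ have unit energy at $D\in\mathcal B_t$. Integrating this bound on the upper right derivative of $F$ gives $F(T)\le\delta-\omega(1-e^{-2T})=0$, a contradiction. So $\mathcal B_T$ contains a state with a multiple eigenvalue. Multiplying it by $e^{-T}$ completes the proof. □

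### 5.2. Schemes that are stable for all positive definite states

If all positive definite tangents are admitted, no accuracy assumption is needed, and the signs are determined as well.

**Theorem 3.** *(Characterization of ECSW) Consider a coupled scheme with $H_0=0$ and with $\operatorname{rank}(E_eG_e)\ge2$ for at least one element. The following are equivalent.*

1. *No state with all $D_e$ positive definite is unstable.*
2. *The scheme has ECSW form with $M_r$ positive definite and all $\xi_e\ge0$.*

*Proof.* Under 2, $H(D)$ is similar to a positive semi-definite matrix, which gives 1.

Assume 1. By continuity, no positive semi-definite state is unstable. Let $e$ be the given element and put $J=E_eG_e$. For $Q\in\mathbb R^{q_e\times2}$ and a $2\times2$ matrix $\Theta\succeq0$, take $D_e=Q\Theta Q^T$ and set all other tangents to zero. The nonzero eigenvalues of $H$ are then those of $\Theta Q^TJQ$.

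Taking $\Theta$ of rank one shows that the symmetric part of $J$ is positive semi-definite. Write $Q^TJQ=S+\sigma\begin{pmatrix}0&1\\-1&0\end{pmatrix}$ with $S\succeq0$. For $\det\Theta=1$, real eigenvalues require

$$(\operatorname{tr}\Theta S)^2\ge4(\det S+\sigma^2).$$

The infimum of the left side is $4\det S$, so $\sigma=0$ for every $Q$. Hence $J$ is symmetric positive semi-definite, and we can choose $Q$ with $Q^TJQ=I$.

Take $\Theta(w)=I+\frac12\begin{pmatrix}w_1&w_2\\w_2&-w_1\end{pmatrix}$. For $w=(\cos\phi,\sin\phi)$, the matrix $H$ has the simple eigenvalue $3/2$ with eigenvector $G_eQ(\cos\frac\phi2,\sin\frac\phi2)^T$. This disc is reversing for $H$. It remains so when a small positive multiple of the identity is added to every tangent. By theorem 2(a), the scheme has ECSW form.

It remains to fix the signs. Each $h\in\mathcal S$ satisfies $g_h=\xi_hM_r^{-1}c_h$, where $\xi_h\ne0$ is the weight of its element. Put $\Gamma_{hl}=c_h^TM_r^{-1}c_l$. States with a single nonzero spring give $\xi_h\Gamma_{hh}\ge0$. For states with two springs and $\kappa_h\kappa_l=1$, the discriminant gives

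$$(\kappa_h\xi_h\Gamma_{hh}-\kappa_l\xi_l\Gamma_{ll})^2+4\xi_h\xi_l\Gamma_{hl}^2\ge0 .$$

The square has infimum zero, so $c_h^Tg_l=0$ whenever $\xi_h\xi_l<0$. If both signs occurred, lemma 1(b) with $Z=I$ would make some $c_h$ or $g_l$ vanish. All nonzero weights therefore have the same sign, which we may take to be positive.

Finally, $K_\xi=\sum_{h\in\mathcal S}\xi_hc_hc_h^T$ is positive definite, and $M_r^{-1}K_\xi$ has no negative eigenvalue. Hence $M_r$ is positive definite. □

### 5.3. Collocation, DEIM and GNAT

Let $B_A$ be the stack of the $B_e$ with $e\in A$. Two elements *share* a linear functional of the displacements if it lies in the row spaces of both strain operators.

**Definition.** *(Well connected mesh)* A mesh is well connected if $\operatorname{rank}B_\Omega=m$ and the following holds. For every partition of $\Omega$ into two nonempty parts, there are two independent functionals, each shared by an element of one part and an element of the other.

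An example is a mesh of linear tetrahedra that is supported against rigid motion and connected through faces having at least one free vertex. The elongations of the two edges of such a face at that vertex are the required functionals.

We say that $V$ is in *general position* if three conditions hold:

- $\operatorname{rank}(B_AV)=\min(k,\operatorname{rank}B_A)$ for all $A\subseteq\Omega$;
- any two elements that share a nonzero functional share one that does not annihilate $V$;
- $V$ has no zero row.

These conditions exclude only a proper algebraic subset of the $k$-dimensional subspaces. The first implies the standing assumption on $\operatorname{rank}E_e$.

**Theorem 4.** *(Node-based schemes) Let the mesh be well connected and $V$ in general position. Every full-rank node-based scheme is coupled. If it has ECSW form, then $\Psi$ and $V$ have the same range, and all $m$ DoFs are sampled.*

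*Proof.* Condition (2) holds for $A=\emptyset$ and for $A=\Omega$ because $B_\Omega$ is injective. It also holds if $\operatorname{rank}B_A\ge k$.

In the remaining cases $r(A)=\operatorname{rank}B_A$. Sylvester's inequality gives $s(\Omega\setminus A)\ge\operatorname{rank}B_{\Omega\setminus A}+k-m$. The row spaces of $B_A$ and $B_{\Omega\setminus A}$ together span $\mathbb R^m$ and meet in dimension at least two. Their dimensions therefore add up to at least $m+2$, and (2) follows.

ECSW form means that $B_e\Psi M_r=\xi_eB_eV$ for all $e$. Suppose that $e$ and $e'$ share a functional $\ell$ with $\ell V\ne0$. Then $\xi_e\ell V=\ell\Psi M_r=\xi_{e'}\ell V$, so $\xi_e=\xi_{e'}$. By connectedness, all weights equal one number $\xi$. Injectivity of $B_\Omega$ gives $\Psi M_r=\xi V$, and $\xi\ne0$ since $\Psi$ has full rank. As $V$ has no zero row, neither has $\Psi$. □

**Corollary.** *(Dichotomy) Let the mesh be well connected, let $V$ be in general position, and let $m\ge2k-1$. Let $\mathcal D$ be an open set of positive definite states.*

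*(a) Suppose that $K_r$ has a multiple eigenvalue somewhere in $\mathcal D$. Then there are a circle in $\mathcal D$ and a number $\varepsilon>0$, both independent of the scheme, with the following property. Every full-rank node-based scheme that omits at least one DoF, and satisfies $\|H-K_r\|_2<\varepsilon$ on the circle, flutters on a nonempty open subset of $\mathcal D$.*

*(b) Suppose that throughout $\mathcal D$ the eigenvalues of $K_r$ are at distance at least $\gamma>0$ from each other and from zero. Then a scheme with $\|H-K_r\|_2<\gamma/2$ on $\mathcal D$ has no unstable state in $\mathcal D$.*

*Proof.* For every $A$, one of $B_A$ and $B_{\Omega\setminus A}$ has rank at least $k$. By general position, the basis therefore has overlapping strains. Part (a) follows from proposition 1(a) and theorems 2 and 4, with $\varepsilon$ equal to half the smallest gap on the circle. For (b), apply the homotopy from the proof of theorem 2(b) to each eigenvalue. □

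The accuracy hypothesis in (a) is easy to meet. The flat disc of proposition 1 lies in the linear span of three states $D^0,\Delta_1,\Delta_2$. Let $U$ be a basis for the range of $[K(D^0)V,\,K(\Delta_1)V,\,K(\Delta_2)V]$. DEIM with this force basis has full rank, samples at most $3k$ DoFs, and satisfies $H=K_r$ on the entire disc. It has no error and no instability at any of these states. If $m>3k$, it nevertheless flutters arbitrarily close to them.

## 6. EXAMPLES

### 6.1. Size of the instability for a closed string

Consider a ring of $m$ unit masses at angles $j\phi$, where $\phi=2\pi/m$ and $m\ge8$ is a multiple of four. Neighbouring masses are joined by springs of stiffness one. Use the first cosine and sine modes as the basis, and collocate at the angles $0$ and $\pi/2$. For the uniform ring this scheme is exact, with the double eigenvalue $\mu_0=2(1-\cos\phi)$.

At both sample nodes, change the stiffness of the spring ahead to $1+\varepsilon$ and that of the spring behind to $1-\varepsilon$. The two collocation equations give

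$$H=\begin{pmatrix}\mu_0&-2\varepsilon\sin\phi\\2\varepsilon\sin\phi&\mu_0\end{pmatrix},\qquad \mu=\mu_0\Big(1\pm i\,\varepsilon\cot\frac{\pi}{m}\Big).$$

With mass-proportional damping $a_1$, the differential equation has no growing solution exactly when $(\operatorname{Im}\mu)^2\le a_1^2\operatorname{Re}\mu$. The required damping ratio $a_1/(2\sqrt{\mu_0})$ is therefore $\frac12\varepsilon\cot(\pi/m)$. For $m=200$, a one percent change in four springs requires about 32 percent of critical damping.

### 6.2. Sharpness of the coupling condition

The bound $k+2$ in (2) cannot be replaced by $k+1$. To see this, let $k=4$, $H_0=0$ and $\mathbb R^4=\mathbb R^2\oplus\mathbb R^2$, and take the following elements with $q_e=1$.

- The first plane contains three springs with pairwise independent vectors $g_h=c_h$. They contribute a symmetric block $H_1$.
- The second plane contains four springs with pairwise independent $c_h$ and pairwise independent $g_h$, such that the $g_hc_h^T$ span all $2\times2$ matrices. They contribute a block $H_2$.
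- One linking spring has $g_0=c_0=(v,v')$ with $v,v'\ne0$.

A partition that splits one of the two groups has rank sum at least five. If the two groups lie on opposite sides, the linking spring raises the sum to five. If they lie on the same side, one of the ranks is four. So (2) holds with $k+1$ in place of $k+2$.

The scheme does not have ECSW form. Otherwise $M_r$ would map the second plane onto itself and make every $2\times2$ matrix symmetric.

Choose a state with $H_1=I$, $H_2=\operatorname{diag}(2,3)$ and $\kappa_0=0$. Nearby, the eigenvalues close to 2 and 3 are simple and real. For an eigenvalue $\lambda$ close to 1, elimination of the second block gives

$$\lambda x=H_1x+\psi(\lambda)vv^Tx,\qquad \psi(\lambda)=\frac{\kappa_0}{1-\kappa_0\,v'^T(\lambda I-H_2)^{-1}v'},$$

with $x\neq0$. Hence $\operatorname{Im}\lambda\,\|x\|^2=\operatorname{Im}\psi\,|v^Tx|^2$. Since $|\operatorname{Im}\psi|=O(\kappa_0^2)|\operatorname{Im}\lambda|$, the eigenvalue is real for small $\kappa_0$. The double eigenvalue thus has a neighbourhood without flutter.

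## 7. CONCLUSIONS

For coupled schemes of the form (1), the ECSW structure is necessary for stability near a multiple eigenvalue. Away from such points, sufficient accuracy can take the place of symmetry. Around a crossing it cannot. On a well connected mesh with a basis in general position, no choice of sample points, weights or force basis removes the flutter of an accurate full-rank node-based scheme, unless every DoF is sampled. Reducing the time step does not remove it either.

These statements have three limits. First, they concern linearizations at frozen states, with matrices $G_e$ that are not adapted online. Second, they require stability under all small symmetric perturbations of the element tangents. A scheme may still be stable along the states of one particular simulation, or on a thinner family such as isotropic materials. Third, they concern undamped models. At a given fluttering state and time step, growth persists under sufficiently small Rayleigh damping, by continuity. The damping needed to suppress it can be large, as section 6.1 shows, but we have not proved a lower bound that is uniform over all schemes.

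---

[1] C. Bach, L. Song, T. Erhart, F. Duddeck. Stability conditions for the explicit integration of projection based nonlinear reduced-order and hyper reduced structural mechanics finite element models. arXiv:1806.11404; 2018.

[2] C. Farhat, P. Avery, T. Chapman, J. Cortial. Dimensional reduction of nonlinear finite element dynamic models with finite rotations and energy-based mesh sampling and weighting for computational efficiency. *Int. J. Numer. Methods Eng.* 2014; 98:625–662.

[3] C. Farhat, T. Chapman, P. Avery. Structure-preserving, stability, and accuracy properties of the energy-conserving sampling and weighting method for the hyper reduction of nonlinear finite element dynamic models. *Int. J. Numer. Methods Eng.* 2015; 102:1077–1110.

[4] S. Chaturantabut, D. C. Sorensen. Nonlinear model reduction via discrete empirical interpolation. *SIAM J. Sci. Comput.* 2010; 32:2737–2764.

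[5] K. Carlberg, R. Tuminaro, P. Boggs. Preserving Lagrangian structure in nonlinear model reduction with application to structural dynamics. *SIAM J. Sci. Comput.* 2015; 37:B153–B184.

[6] B. Peherstorfer, Z. Drmač, S. Gugercin. Stability of discrete empirical interpolation and gappy proper orthogonal decomposition with randomized and deterministic sampling points. arXiv:1808.10473.

[7] S. Rodriguez, A. El Hajj, J. Tomezyk, J. Mouterde, C. Farhat, F. Chinesta. The Nodal Energy Conserving Sampling and Weighting: A minimally intrusive hyper-reduction technique for the acceleration of nonlinear solvers. arXiv:2612.12208; 2026.

[8] O. N. Kirillov, A. A. Mailybaev, A. P. Seyranian. Unfolding of eigenvalue surfaces near a diabolic point due to a complex perturbation. *J. Phys. A.* 2005; 38:5531–5546.

[9] H. C. Longuet-Higgins. The intersection of potential energy surfaces in polyatomic molecules. *Proc. R. Soc. Lond. A.* 1975; 344:147–156.

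[10] G. Strang. On strong hyperbolicity. *J. Math. Kyoto Univ.* 1967; 6:397–417.

[11] T. Nishitani. Symmetrization of hyperbolic systems with real constant coefficients. *Ann. Scuola Norm. Sup. Pisa.* 1994; 21:97–130.

[12] A. Al Ahmadieh, C. Vinzant. Determinantal representations and the image of the principal minor map. arXiv:2205.05267.

[13] A. Al Ahmadieh. The fiber of the principal minor map. arXiv:2309.00806.

[14] D. J. Hartfiel, R. Loewy. On matrices having equal corresponding principal minors. *Linear Algebra Appl.* 1984; 58:147–167.

[15] P. Tiso, D. J. Rixen. Discrete empirical interpolation method for finite element structural dynamics. In: *Topics in Nonlinear Dynamics*; Springer; 2013; 203–212.

[16] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In: *Combinatorial Structures and their Applications*; Gordon and Breach; 1970; 69–87.

[17] R. Balan, P. Casazza, D. Edidin. On signal reconstruction without phase. *Appl. Comput. Harmon. Anal.* 2006; 20:345–356.
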